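# Sharp Wasserstein Guarantees for the Statistical Finite Element Method with Lognormal Conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (StatFEM) conditions the finite element solution of a PDE with random inputs on sensor data. For a deterministic conductivity, Papandreou, Cockayne, Girolami and Duncan obtained the Wasserstein-2 rate $h^2$ for the prior and for linear functionals of the posterior. We bound the error of the full posterior, in every Wasserstein-$p$ distance, and allow a lognormal conductivity, so that the posterior is no longer Gaussian. The rate is $h^2$ whenever $p$ lies below an explicit exponent $p_\star$ determined by the input distributions. This exponent is infinite for a deterministic conductivity and for the usual Matérn and squared exponential forcing models. For $p\ge p_\star$ we prove the rate $h^{2p_\star/p}$, up to an arbitrarily small loss in the power. Smooth one-dimensional examples show that both the threshold and the reduced rate are optimal, for every value of $p_\star$.

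## 1 Introduction

The loads and material properties in a PDE model of an engineering system are rarely known exactly. StatFEM [11] describes them by random fields, propagates these through a finite element (FE) solver, and conditions the resulting distribution on measurements. The posterior then depends on the mesh, and one needs to know how far it lies from the posterior that an exact solver would give.

Papandreou et al. [19] studied this question when only the forcing is random. They proved that the Wasserstein-2 distance between the priors is $\mathcal O(h^2)$, where $h$ is the mesh width, and obtained the same order for each linear functional of the posterior. They left open the full posterior and the distances of order $p>2$.

The model of [11] also has a random conductivity, the exponential of a Gaussian field. This changes the problem. The posterior may have many modes, and discretisation alters their weights as well as their positions. Moving a mass of order $h^2$ between two isolated modes costs $h^{2/p}$ in the Wasserstein-$p$ distance. We show that randomness in the forcing connects the modes, and we quantify how much of it is needed to retain the rate $h^2$.

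### 1.1 Related Work

The closest work is [19]. Karvonen, Cirak and Girolami [14] bound the regression error of the StatFEM posterior mean. They set the lognormal model aside because its prior is not Gaussian. Sanz-Alonso and Waniorek [21] bound the errors of the posterior mean and covariance in discretised linear Gaussian problems.

For lognormal coefficients, FE estimates with explicit dependence on the coefficient are given in [4, 26]. Approximate posteriors have been analysed in the Hellinger distance [6] and through expectations of quantities of interest [23]. Those arguments compare densities. In the Wasserstein-$p$ distance such a comparison gives the order $h^{2/p}$, which is only $h$ when $p=2$.

General stability theory provides Lipschitz bounds for posteriors in the Wasserstein-1 distance and related integral probability metrics [24, 9, 5, 13], and continuity without a rate for $p>1$ [24, 5]. The survey [17] lists Wasserstein-2 stability with respect to the prior as open. Dolera and Mainini [8] obtain Wasserstein stability with respect to the data in terms of weighted Poincaré constants. We assume no functional inequality for the posterior.

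Our transport estimate adapts the comparison of Wasserstein distances with negative Sobolev norms along a linear interpolation of densities, found in [7, 20] and [16, Proposition 3]. We also use pathwise Gaussian conditioning, known as Matheron's rule [28].

### 1.2 Contributions

- We prove that the full StatFEM posterior, with lognormal conductivity, converges at the FE rate in the Wasserstein-$p$ distance for all $p<p_\star$, and we give a rate for $p\ge p_\star$. The special case of a deterministic conductivity answers the two questions from [19] above.
- We prove that the threshold and the rates are optimal in the worst case. In particular, the posterior theorem of [19] can fail for a lognormal conductivity, even for a linear functional.
- We treat point sensors and maximum norms. In one dimension this gives the rate $h^2$ for the distribution of the maximum, which [19] examined numerically.

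### 1.3 Structure of the Paper

Sections 1.4 and 1.5 fix notation and collect the probabilistic tools. Section 2 describes the model and Section 3 states the main theorems. Section 4 gives examples, and Section 5 concludes. All proofs are in the supplementary material, Sections S1 and S2.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_{\mathcal X\to\mathcal Y}$ for operator norms and $A^\dagger$ for Hilbert space adjoints. Positive constants $c,C$ may change from line to line. They may depend on the model, the data and fixed exponents, but not on $h$ or on realisations of the random fields. Similarly, $M(\theta)$ denotes a function of the form $\exp(C(1+\|\theta\|_{\mathcal X}))$. The index $a\in\{\star,h\}$ distinguishes exact from discretised objects.

### 1.5 Relevant Probability-Theoretic Concepts

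For probability measures on a separable Banach space $\mathcal X$ and $1\le p<\infty$, let
$$W_p(\mu,\nu)=\inf\big\{(\mathbb E\|x-y\|_{\mathcal X}^p)^{1/p}: x\sim\mu,\ y\sim\nu\big\}.$$
This distance is lower semicontinuous under weak convergence. We use three further facts.

**(P1)** If $\theta$ is a Gaussian element of $\mathcal X$, then $\mathbb E\,e^{C\|\theta\|_{\mathcal X}}<\infty$ for all $C$. If $\theta$ is Gaussian in $C(\overline D)$ and $\sigma^2=\sup_x\operatorname{Var}\theta(x)$, then $\mathbb E\,e^{t\|\theta\|_\infty^2/2}<\infty$ whenever $t\sigma^2<1$ [15, Section 3.1].

**(P2)** Let $\gamma$ be a Gaussian measure on $\mathcal X$ with mean $\bar\theta$, and let $(e_j)$ be an orthonormal basis of its Cameron–Martin space. Then $\theta=\bar\theta+\sum_jy_j(\theta)e_j$ in $\mathcal X$ for $\gamma$-almost every $\theta$, where the $y_j$ are independent standard normal variables under $\gamma$ [2, Theorem 3.5.1]. We write $c_\gamma$ for the norm of the embedding of the Cameron–Martin space in $\mathcal X$.

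**(P3)** Let $p>1$, and let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^n$ with finite $p$-th moments. If $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in distributions, then $W_p(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^p(\mu_t)}\,dt$ [1, Theorem 8.3.1].

## 2 The Statistical Finite Element Method

We give the deterministic FE estimates first, followed by the prior and its posterior update.

### 2.1 The Finite Element Method

Consider the boundary value problem
$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad \kappa=e^\theta. \tag{1}$$

**Assumption 1** (domain and meshes). The domain $D\subset\mathbb R^d$, $d\le3$, is a bounded convex polytope. The meshes are simplicial, conforming and shape regular. The space $V_h\subset H_0^1(D)$ consists of continuous piecewise linear functions. ♦

Let $G_\star(\theta)f$ be the weak solution of (1), and let $G_h(\theta)f\in V_h$ be its Galerkin approximation, with integrals evaluated exactly. We take $\theta$ in a space $\mathcal X$ and $f$ in a space $\mathcal F$, and we measure solutions in a space $\mathcal Y$.

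**Assumption 2** (function spaces). The spaces and the FE rate $\delta_h$ are given by one row of the following table.

| Setting | $d$ | $\mathcal X$ | $\mathcal F$ | $\mathcal Y$ | $\delta_h$ |
|---|---|---|---|---|---|
| (A) | $1,2,3$ | $C^1(\overline D)$ | $L^2(D)$ | $L^2(D)$ | $h^2$ |
| (B) | $1$ | $C^2(\overline D)$ | $C(\overline D)$ | $C(\overline D)$ | $h^2$ |
| (C) | $2$ | $C^2(\overline D)$ | $c^{0,\alpha}(\overline D)$ | $L^2(D)\cap C(\overline{D_0})$ | $h^2\lvert\log h\rvert$ |

In (C) the meshes are quasi-uniform, $D_0\Subset D$ is open, and $\mathcal Y$ carries the sum of the two norms. The space $c^{0,\alpha}$, $0<\alpha<1$, is the closure of the smooth functions in the Hölder space $C^{0,\alpha}$. ♦

**Proposition 1.** *Under Assumptions 1 and 2, for all sufficiently small $h$ and all $\theta,\theta'\in\mathcal X$,*
$$\|G_\star(\theta)\|_{L^2\to H^2}\le C(1+\|\theta\|_{\mathcal X})\,e^{\|\theta\|_\infty}, \tag{2}$$
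$$\|G_\star(\theta)-G_\star(\theta')\|_{\mathcal F\to\mathcal Y}\le M(\theta)M(\theta')\,\|\theta-\theta'\|_{\mathcal X}, \tag{3}$$
$$\|G_\star(\theta)-G_h(\theta)\|_{\mathcal F\to\mathcal Y}\le M(\theta)\,\delta_h. \tag{4}$$
♦

Estimates of this kind are known [4, 26]. We include a proof to cover the maximum norms, and because the precise exponential in (2) determines $p_\star$.

### 2.2 The StatFEM Prior

**Assumption 3** (random inputs). The fields $\theta$ and $f$ are independent, possibly degenerate, Gaussian elements of $\mathcal X$ and $\mathcal F$. ♦

Let $\gamma$ be the law of $\theta$, and let $\bar f$ and $K$ be the mean and covariance operator of $f$ on $L^2(D)$. The true prior $\nu_\star$ and the StatFEM prior $\nu_h$ are the laws on $\mathcal Y$ of $G_\star(\theta)f$ and $G_h(\theta)f$. For deterministic $\theta$ these are the Gaussian priors of [19]. For random $\theta$, the computations in [11] use a further Gaussian approximation of $\nu_h$. We study $\nu_h$ itself.

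### 2.3 Posterior Updates

The data are $\mathbf v=Su+\epsilon\eta$, where $\epsilon>0$ and $\eta\sim\mathcal N(0,I_s)$ is independent of the inputs. We regard $\mathbf v\in\mathbb R^s$ as fixed and arbitrary.

**Assumption 4** (sensors). The map $S:\mathcal Y\to\mathbb R^s$ is linear and bounded. ♦

Thus (B) allows point sensors anywhere, and (C) allows them in the interior. The posteriors are
$$\tilde\nu_a(du)=Z_a^{-1}\exp\big(-|\mathbf v-Su|^2/2\epsilon^2\big)\,\nu_a(du).$$
Equivalently, $\tilde\nu_a$ is the law of $G_a(\theta)f$ under the measure $\Pi_a$ with density $L_a/Z_a$ relative to the law of the inputs, where
$$L_a=\exp\big(-|\mathbf v-A_af|^2/2\epsilon^2\big),\qquad A_a=SG_a(\theta).$$
Given $\theta$, the update is Gaussian. Put $B_a=\epsilon^2I+A_aKA_a^\dagger$.

**Proposition 2.** *The law of $\theta$ under $\Pi_a$ is $\mu_a=\rho_a\gamma$, where $\rho_a=g_a/Z_a$ and*
$$g_a(\theta)=\mathbb E_fL_a=\det(\epsilon^{-2}B_a)^{-1/2}\exp\Big(-\tfrac12\big|B_a^{-1/2}(\mathbf v-A_a\bar f)\big|^2\Big). \tag{5}$$
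*If $\theta\sim\mu_a$, $f\sim\mathcal N(\bar f,K)$ and $\eta\sim\mathcal N(0,I_s)$ are independent, then*
$$T_a(\theta)=G_a(\theta)\big[f+KA_a^\dagger B_a^{-1}(\mathbf v-A_af-\epsilon\eta)\big] \tag{6}$$
*has law $\tilde\nu_a$.* ♦

**Remark 1.** The hypotheses stated in [19] allow a merely continuous $\kappa$ and any $S$ bounded on $C(D)$. However, the $H^2$ estimate used there needs more regularity of $\kappa$. Also, the posterior proof applies $S$ to errors controlled only in $L^2(D)$, which requires $S$ to be bounded on that space. This is why we use differentiable coefficients and treat point sensors separately. ♦

## 3 Discretisation Error Analysis

Assumptions 1 to 4 hold throughout this section, and distances between laws of $u$ use the norm of $\mathcal Y$. The prior estimate follows directly from (4).

**Theorem 1** (Prior Error Analysis). *For $1\le p<\infty$ and sufficiently small $h$, we have $W_p(\nu_\star,\nu_h)\le C\delta_h$.* ♦

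The posterior estimate involves two numbers:
$$\sigma^2=\sup_{x\in D}\operatorname{Var}\theta(x),\qquad \lambda=\limsup_{t\to\infty}\frac{\Lambda(t)}{t^2},\quad\text{where}\quad \Lambda(t)=\big\langle\bar f,(K+e^{-2t}I)^{-1}\bar f\big\rangle .$$
The function $\Lambda(t)$ measures how hard it is for the fluctuations of $f$ to cancel its mean to accuracy $e^{-t}$. It is a penalised form of the approximation term in the concentration function of [27]. Define
$$p_\star=1+\frac1{\lambda\sigma^2}\in[1,\infty], \tag{7}$$
with $p_\star=\infty$ whenever $\sigma=0$ or $\lambda=0$. This exponent does not depend on the sensors, the data or the noise level.

**Theorem 2** (Posterior Error Analysis). *Let $1\le p<\infty$. The following bounds hold for sufficiently small $h$.*

*(i) If $p<p_\star$, then*
$$W_p(\tilde\nu_\star,\tilde\nu_h)\le C\delta_h .$$

*(ii) If $p\ge p_\star$, then for each $\omega>0$,*
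$$W_p(\tilde\nu_\star,\tilde\nu_h)\le C\delta_h^{\,p_\star/p-\omega}.$$

*(iii) In every case, $W_p(\tilde\nu_\star,\tilde\nu_h)\le C\delta_h^{1/p}$.* ♦

Part (iii) is the standard comparison of densities. Parts (i) and (ii) rest on the fact that the marginal likelihood (5) has negative moments of every order below $p_\star-1$. The next theorem shows that the resulting powers cannot be increased.

**Theorem 3** (Optimality). *Let $D=(-1,1)$ carry uniform meshes with $1/h\in\mathbb N$. Take*
$$\theta(x)=-\xi x^2,\quad \xi\sim\mathcal N(0,1),\qquad Su=2\int_{-1/4}^{1/4}u\,dx,\qquad \epsilon=1,\qquad \mathbf v=0 .$$
*For every prescribed $p_\star\in[1,\infty]$ there is a Gaussian forcing with $C^\infty$ realisations for which (7) takes this value and, in both settings (A) and (B),*
$$\liminf_{h\to0}\frac{\log W_p(\tilde\nu_\star,\tilde\nu_h)}{\log h}=2\min\Big\{1,\frac{p_\star}{p}\Big\}\qquad\text{for all }1\le p<\infty. \tag{8}$$
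*For $p_\star=1$ the forcing can be taken deterministic, and there is a bounded linear functional $\ell$ on $L^2(D)$ such that*
$$W_p(\ell_\#\tilde\nu_\star,\ell_\#\tilde\nu_h)=h^{2/p+o(1)}\quad\text{as }h\to0,\qquad\text{for all }p>1. \tag{9}$$
♦

**Remark 2.** For $p=2$, the FE rate is therefore guaranteed when $\lambda\sigma^2<1$, and can fail at every value $\lambda\sigma^2>1$. Theorem 3 is a worst-case statement. A particular model may converge faster than (ii) predicts. ♦

**Remark 3.** The only error estimate for the discretisation used in Theorem 2 is (4). The theorem therefore holds for any solver that is linear in $f$, measurable in $\theta$, and satisfies (4) with some $\delta_h\to0$. ♦

## 4 Examples

We first identify models with $p_\star=\infty$, then consider the maximum of the solution, and finally construct the forcings for Theorem 3.

### 4.1 Matérn and Squared Exponential Forcing

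**Proposition 3.** *We have $\lambda=0$ in each of the following cases:*

*(a) $\bar f$ lies in the range of $K^{1/2}$;*

*(b) $\bar f$ is constant and $f$ has covariance function $\sigma_f^2\exp(-|x-y|^2/2l_f^2)$, with $\sigma_f,l_f>0$.* ♦

Case (a) includes every centred forcing. It also includes a Matérn kernel of smoothness $\nu$ with $\bar f\in H^{\nu+d/2}(D)$. Case (b) is the forcing used in the experiments of [19]. It needs a separate argument because nonzero constants are not in the reproducing kernel Hilbert space of that kernel [25]. In all these cases the full posterior converges at rate $\delta_h$ in every $W_p$, however large the variance of $\log\kappa$ may be.

### 4.2 Distribution of the Maximum

The map $u\mapsto\max_{\overline D}u$ is 1-Lipschitz on $C(\overline D)$. In setting (B) with $p_\star=\infty$, its prior and posterior laws thus converge at rate $h^2$ in every $W_p$.

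This covers the problem in [19, Section 4.3], where $\kappa=1$. Slopes near $1.3$ were fitted there from 1000 samples, using an interpolated covariance and meshes coarser than the correlation length. Theorems 1 and 2 show that these slopes are not the asymptotic order of the exactly assembled method.

### 4.3 A One-dimensional Problem with Reduced Rates

In the setting of Theorem 3 we have $\sigma=1$. If $f=\Psi'$, where $\Psi$ is smooth, odd and zero on $[-\frac12,\frac12]$, then
$$u'=-\Psi e^{\xi x^2},\qquad Su=u(0)=\widehat\Psi(\xi):=\int_0^1\Psi(x)e^{\xi x^2}dx. \tag{10}$$
We shape the likelihood by prescribing the zeros of this transform. Put
$$b_n=2^{n^2},\qquad P(z)=\prod_{j\ge1}\Big(1-\frac z{b_j}\Big),\qquad P_n(z)=\prod_{j\ne n}\Big(1-\frac z{b_j}\Big).$$
Let $\chi(y)=\exp\big(-\frac1y-\frac1{1/2-y}\big)$ on $(0,\frac12)$, extended by zero, and let $Q(\xi)=\int\chi(y)e^{\xi(1-y)}dy$. Define $P(\partial)$ and $P_n(\partial)$ by their Taylor series, and set
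$$\psi_0(x)=2x\,[P(\partial)\chi](1-x^2),\qquad \psi_n(x)=\frac{2x\,[P_n(\partial)\chi](1-x^2)}{P_n(b_n)Q(b_n)}\quad(n\ge1).$$

Fix a nonnegative $\zeta\in C_c^\infty(0,1)$ with integral one. For an interval $J$, let $\zeta_J$ be its translated and rescaled copy on $J$, again with integral one. For $j\ge1$, let $I_j$ and $J_j$ be the left and right halves of $(\frac14+2^{-j-2},\frac14+2^{-j-1})$.

**Model I.** Take $\Psi=\psi_0$ and $f=\Psi'$. Here $K=0$ and $\bar f\neq0$, so $p_\star=1$.

**Model II.** Given $\lambda_0\in[0,\infty)$ and independent standard normal variables $z_n,z_j'$, take
$$\Psi=z_0\psi_0+\sum_{n\ge1}\big(\sqrt{\lambda_0}\,b_n+z_n\big)b_n\psi_n,\qquad f(x)=\Psi'(x)+\sum_{j\ge1}\frac{z_j'}{j!}\big(\zeta_{I_j}(x)-\zeta_{I_j}(-x)\big).$$
We will show that $\lambda=\lambda_0$. The last sum is odd, so by symmetry it affects neither $Su$ nor $Su_h$. Its purpose is to make $\xi$ recoverable from $u$.

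In both models the posterior density of $\xi$ is very small on an interval near each $b_n$, and discretisation moves mass across these intervals.

## 5 Conclusion

The full StatFEM posterior inherits the FE rate in $W_p$ for every $p<p_\star$, with either a deterministic or a lognormal conductivity. Beyond $p_\star$ the worst-case order is exactly $2p_\star/p$.

Several questions remain. We have not decided whether the loss $\omega$ in Theorem 2(ii) can be removed when $1<p_\star<\infty$, and we have not tracked the dependence of the constants on $\epsilon$ and $s$. The examples in Theorem 3 use a log-conductivity of rank one. It would be useful to know which stationary fields also produce reduced rates.

# Supplementary Material

## S1 Details for the Examples

We first record a way to estimate $\Lambda$. The number $\Lambda(t)$ is the smallest constant such that
$$\langle\phi,\bar f\rangle^2\le\Lambda(t)\,\langle(K+e^{-2t}I)\phi,\phi\rangle\qquad\text{for all }\phi\in L^2(D). \tag{S1}$$
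Suppose that $K=\sum_je_j\otimes e_j$, where the $e_j$ need not be orthogonal. By Cauchy–Schwarz, every finite sequence $(c_j)$ then satisfies
$$\Lambda(t)\le\sum_jc_j^2+e^{2t}\Big\|\bar f-\sum_jc_je_j\Big\|^2. \tag{S2}$$

The next lemma collects the properties of the functions in Section 4.3. Write $q_n=|P_n(b_n)|Q(b_n)/b_n$.

**Lemma 1.** *The functions $\psi_n$, $n\ge0$, are smooth and odd on $[-1,1]$. They vanish for $|x|\le2^{-1/2}$, and to infinite order at $\pm1$. Moreover:*

*(a) For each fixed $k$, $\|\psi_n\|_{C^k}\le e^{-(1-o(1))b_n}$ as $n\to\infty$.*

*(b) For $n,j\ge1$ we have $\widehat\psi_0(b_j)=0$, $\widehat\psi_n(b_j)=\mathbf 1_{n=j}$ and*
$$|\widehat\psi_0(\xi)|=q_n\,|\xi-b_n|\,|\widehat\psi_n(\xi)|. \tag{S3}$$

*(c) For large $n$ we have $e^{b_n/2}\le q_n\le Ce^{b_n}$, and $c\le\widehat\psi_n(\xi)\le C$ whenever $|\xi-b_n|\le1$.*

*(d) For large $\xi$ at distance at least one from every $b_j$, we have $|\widehat\psi_0(\xi)|\ge e^{\xi/2}$.* ♦

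*Proof.* Note that $b_{j+1}\ge8b_j$. The $k$-th Taylor coefficients of $P$ and of every $P_n$ have modulus at most
$$\prod_{i=1}^k\sum_{j\ge i}b_j^{-1}\le2^{k-k^2}.$$
Cauchy's estimates give the standard bound $\|\chi^{(k)}\|_\infty\le C^{k+1}(k!)^2$. Hence the series $P(\partial)\chi$ and $P_n(\partial)\chi$ converge in every $C^k$, with bounds independent of $n$. Their sums are supported in $[0,\frac12]$, which gives the assertions on smoothness and support.

Since $\chi>0$ on $(0,\frac12)$, we have $Q(\xi)=e^{(1-o(1))\xi}$ as $\xi\to\infty$. Also $|P_n(b_n)|\ge\prod_{k\ge1}(1-8^{-k})>\frac12$, because the factors with $j<n$ have modulus at least one. This proves (a) and the lower bound on $q_n$.

Substituting $y=1-x^2$ and integrating by parts term by term gives
$$\widehat\psi_0=PQ,\qquad \widehat\psi_n=\frac{P_nQ}{P_n(b_n)Q(b_n)}.$$
This proves (b), and shows that $q_n=|\widehat\psi_0'(b_n)|\le Ce^{b_n}$. If $|\xi-b_n|\le1$, then $Q(\xi)/Q(b_n)\in[e^{-1},e]$. Moreover,
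$$\frac{P_n(\xi)}{P_n(b_n)}=\prod_{j\ne n}\Big(1+\frac{\xi-b_n}{b_n-b_j}\Big)\to1$$
uniformly in such $\xi$, since $\sum_{j\ne n}|b_n-b_j|^{-1}\to0$. This completes (c).

For (d), the factors of $P(\xi)$ with $b_j\le\xi/2$ have modulus at least one. Those with $b_j\ge2\xi$ have product at least $\prod_{k\ge0}(1-8^{-k}/2)>0$. At most one factor remains, and its modulus is at least $1/(2\xi)$. Thus $|\widehat\psi_0(\xi)|\ge cQ(\xi)/\xi$. ∎

By (a) and the bound $\|\zeta_{I_j}\|_{C^k}\le C2^{j(k+1)}$, the series in Model II converge in every $C^k$, almost surely and in all moments. Both models therefore satisfy Assumption 3.

## S2 Proofs

### S2.1 The Propositions

*Proof of Proposition 1.* Let $u=G_\star(\theta)f$. Coercivity gives $\|\nabla u\|\le Ce^{\|\theta\|_\infty}\|f\|$. Testing (1) with $e^{-\theta}\phi$, for $\phi\in H_0^1(D)$, shows that
$$-\Delta u=e^{-\theta}f+\nabla\theta\cdot\nabla u. \tag{S4}$$
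On a convex domain, the Dirichlet Laplacian satisfies $\|u\|_{H^2}\le C\|\Delta u\|$ [12, Theorem 3.2.1.2]. This proves (2).

Let $\tilde u=G_\star(\theta')f$. Using (S4) for $\tilde u$, we find
$$u-\tilde u=G_\star(\theta)\big[(1-e^{\theta-\theta'})f+e^\theta\,\nabla(\theta-\theta')\cdot\nabla\tilde u\big].$$
Now (3) follows from (2) and the embeddings $\mathcal F\subset L^2(D)$ and $H^2(D)\subset\mathcal Y$.

Let $u_h=G_h(\theta)f$ and $e=u-u_h$. Céa's lemma and the Aubin–Nitsche argument, with (2) applied to the primal and dual problems, give
$$\|e\|+h\|\nabla e\|\le M(\theta)h^2\|f\|. \tag{S5}$$
This is (4) in setting (A).

For (B) and (C), let $\mathcal I_h$ be nodal interpolation and let $R_h$ be the Ritz projection for the Laplacian. We compare $u_h$ with $R_hu$ by superapproximation, as in [18]. Put $w=R_hu-u_h$ and $z=e^{-\theta}w$. Since $w$ is affine on each element,
$$\|\nabla(z-\mathcal I_hz)\|\le M(\theta)h\|\nabla w\|.$$
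We have $\nabla w=e^\theta\nabla z+w\nabla\theta$. Galerkin orthogonality and integration by parts give
$$\|\nabla w\|^2=\int_D\nabla e\cdot\nabla w=\int_De^\theta\nabla e\cdot\nabla(z-\mathcal I_hz)-\int_De\,\nabla\cdot(w\nabla\theta).$$
By (S5), $\|\nabla w\|\le M(\theta)h^2\|f\|$. In one dimension $\|w\|_\infty\le C\|\nabla w\|$. In setting (C), the discrete Sobolev inequality [3, Section 4.9] gives $\|w\|_\infty\le C|\log h|^{1/2}\|\nabla w\|$. It remains to estimate $u-R_hu$.

In (B), $R_hu=\mathcal I_hu$, and (S4) yields
$$\|u-R_hu\|_\infty\le h^2\|u''\|_\infty\le M(\theta)h^2\|f\|_\infty.$$

In (C), choose $D_0\Subset D_1\Subset D_2\Subset D_3\Subset D$. The interior estimate of Schatz and Wahlbin [22, Section 5] gives, for small $h$,
$$\|u-R_hu\|_{L^\infty(D_0)}\le C|\log h|\,\|u-\mathcal I_hu\|_{L^\infty(D_1)}+C\|u-R_hu\|.$$
It concerns the Laplacian, so its constants and its threshold for $h$ do not involve $\theta$. The right side is at most $C\delta_h(\|u\|_{C^2(\overline{D_2})}+\|u\|_{H^2})$.

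To bound the $C^2$ norm, put $q=2/(1-\alpha)$. Since $H^2(D)\subset W^{1,q}(D)$, the right side of (S4) has $L^q$ norm at most $M(\theta)\|f\|_{\mathcal F}$. The interior $W^{2,q}$ estimate for the Laplacian [10, Chapter 9] and Morrey's embedding give a bound of the same form for $u$ in $C^{1,\alpha}(\overline{D_3})$. The right side of (S4) is then bounded in $C^{0,\alpha}(\overline{D_3})$. The interior Schauder estimate [10, Chapter 4] gives $\|u\|_{C^2(\overline{D_2})}\le M(\theta)\|f\|_{\mathcal F}$, which proves (4). ∎

*Proof of Proposition 2.* Given $\theta$, the data have law $\mathcal N(A_a\bar f,B_a)$, which gives (5). For fixed $\theta$, the bracket in (6) is Gaussian with mean $\bar f+KA_a^\dagger B_a^{-1}(\mathbf v-A_a\bar f)$ and covariance $K-KA_a^\dagger B_a^{-1}A_aK$. This is the conditional law of $f$ given $\theta$ and $\mathbf v$. ∎

*Proof of Proposition 3.* If $\bar f=K^{1/2}z$, then $\Lambda(t)\le\|z\|^2$, which proves (a).

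For (b) we may take $\bar f=1$. Write $y=x/l_f$. Expanding the kernel as in [25] gives $K=\sum_{\beta\in\mathbb N_0^d}e_\beta\otimes e_\beta$, with $e_\beta=\sigma_fe^{-|y|^2/2}y^\beta/\sqrt{\beta!}$. The function
$$f_n=e^{-|y|^2/2}\prod_{i=1}^d\sum_{j=0}^n\frac{(y_i^2/2)^j}{j!}$$
satisfies $\|1-f_n\|\le Ce^{-n}$, since $D$ is bounded. It is a finite combination of the $e_\beta$ whose squared coefficients sum to
$$\sigma_f^{-2}\Big(\sum_{j=0}^n\binom{2j}{j}4^{-j}\Big)^d\le Cn^{d/2}.$$
Taking $n=\lceil t\rceil$ in (S2) gives $\Lambda(t)\le Ct^{d/2}$ for $t\ge1$. As $d\le3$, it follows that $\lambda=0$. ∎

### S2.2 The Upper Bounds

*Proof of Theorem 1.* Use the same inputs in both solvers. By (4), $W_p^p(\nu_\star,\nu_h)\le\delta_h^p\,\mathbb E[M(\theta)^p\|f\|_{\mathcal F}^p]$. The expectation is finite by (P1). ∎

Theorem 2 requires three lemmas. The first controls the densities of $\theta$, the second turns this control into a coupling, and the third transfers the coupling to $u$.

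**Lemma 2.** *For sufficiently small $h$, we have $\rho_a\le C$ and $|\rho_\star-\rho_h|\le M(\theta)\delta_h$. Moreover,*
$$\int\rho_\star^{-r}\,d\gamma<\infty\qquad\text{for }0<r<p_\star-1 .$$
♦

*Proof.* The function $y\mapsto e^{-|y|^2/2\epsilon^2}$ is Lipschitz and bounded by one. By (4),
$$|g_\star-g_h|\le C\,\mathbb E_f|(A_\star-A_h)f|\le M(\theta)\delta_h .$$
Hence $|Z_\star-Z_h|\le C\delta_h$. Since $Z_\star>0$ and $g_a\le1$, the first two claims follow.

The last claim is trivial if $\sigma=0$, because $\gamma$ is then a point mass. It is empty if $p_\star=1$. We may therefore assume that $\sigma>0$ and $\lambda<\infty$. By (2), there is a constant $C_0\ge0$ such that
$$\|A_\star\|_{L^2\to\mathbb R^s}\le\epsilon e^t,\qquad t=t(\theta):=\|\theta\|_\infty+\log(1+\|\theta\|_{\mathcal X})+C_0 .$$
Consequently $B_\star\ge A_\star(K+e^{-2t}I)A_\star^\dagger$ as quadratic forms. Taking $\phi=A_\star^\dagger y$ in (S1) gives $(y\cdot A_\star\bar f)^2\le\Lambda(t)\,y\cdot B_\star y$ for all $y\in\mathbb R^s$. Equivalently,
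$$\big|B_\star^{-1/2}A_\star\bar f\big|^2\le\Lambda(t(\theta)). \tag{S6}$$
Inserting this in (5) yields
$$-2\log g_\star\le s\log\big(1+\|K\|_{L^2\to L^2}\,e^{2t}\big)+\big(|\mathbf v|/\epsilon+\Lambda(t)^{1/2}\big)^2.$$

Choose $\lambda<\lambda_1<\lambda_2$ with $r\lambda_2\sigma^2<1$. Since $\Lambda$ is finite and nondecreasing, the right side is at most $\lambda_1t^2+C$ for all $t\ge0$. Young's inequality and the bound $\log^2(1+x)\le Cx$ give
$$\lambda_1t(\theta)^2\le\lambda_2\|\theta\|_\infty^2+C(1+\|\theta\|_{\mathcal X}).$$
Thus $g_\star^{-r}\le M(\theta)\exp(r\lambda_2\|\theta\|_\infty^2/2)$. This is integrable by (P1) and Hölder's inequality. ∎

**Lemma 3.** *Let $\rho_0,\rho_1$ be bounded probability densities with respect to a Gaussian measure $\gamma$ on a separable Banach space. Let $p>1$, $r>p-1$ and $2\le q<\infty$ satisfy $p/q+(p-1)/r\le1$. If $\rho_0^{-r}$ is integrable, then*
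$$W_p(\rho_0\gamma,\rho_1\gamma)\le\frac{\pi p\,c_\gamma}2\Big(\int\rho_0^{-r}d\gamma\Big)^{\frac{p-1}{pr}}\|\rho_1-\rho_0\|_{L^q(\gamma)} .$$
♦

*Proof.* First let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Put $w=\rho_1-\rho_0$, and let
$$U_tw(x)=\mathbb E\,w\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big),\qquad z\sim\gamma,$$
be the Ornstein–Uhlenbeck semigroup. Differentiating the Gaussian kernel gives
$$\nabla U_tw(x)=k(t)\,\mathbb E\big[w\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)z\big],\qquad k(t)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}.$$
Pairing with a unit vector and applying Cauchy–Schwarz shows that $|\nabla U_tw|\le k(t)(U_tw^2)^{1/2}$. The operator $U_t$ is a contraction on $L^{q/2}(\gamma)$, and $\int_0^\infty k\,dt=\pi/2$. Hence the bounded vector field $V=\int_0^\infty\nabla U_tw\,dt$ satisfies
$$\|V\|_{L^q(\gamma)}\le\tfrac\pi2\|w\|_{L^q(\gamma)}.$$
Since $w$ has mean zero, every $\phi\in C_c^\infty(\mathbb R^n)$ satisfies
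$$\int\nabla\phi\cdot V\,d\gamma=-\int_0^\infty\frac d{dt}\Big(\int\phi\,U_tw\,d\gamma\Big)dt=\int\phi\,w\,d\gamma .$$

Put $\rho_t=(1-t)\rho_0+t\rho_1$. The last identity says that $\rho_t\gamma$ solves the continuity equation with velocity $V/\rho_t$. By (P3) and the inequality $\rho_t\ge(1-t)\rho_0$,
$$W_p(\rho_0\gamma,\rho_1\gamma)\le\int_0^1(1-t)^{-\frac{p-1}p}dt\;\Big(\int|V|^p\rho_0^{1-p}d\gamma\Big)^{1/p}.$$
The first integral equals $p$. Hölder's inequality now gives the claim, with a constant independent of $n$.

In general, use (P2). Under $\rho_i\gamma$, the vector $(y_1,\dots,y_n)$ has density $\mathbb E_\gamma[\rho_i\mid y_1,\dots,y_n]$ with respect to the standard Gaussian measure. By Jensen's inequality, conditioning increases neither $\int\rho_0^{-r}d\gamma$ nor $\|\rho_1-\rho_0\|_{L^q(\gamma)}$. The map $y\mapsto\bar\theta+\sum_{j\le n}y_je_j$ is $c_\gamma$-Lipschitz. The claimed bound therefore holds for the two laws of this partial sum. These laws converge weakly to $\rho_0\gamma$ and $\rho_1\gamma$, and lower semicontinuity completes the proof. ∎

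**Lemma 4.** *Let $N=1+\|f\|_{\mathcal F}+|\eta|$, and use the same $f,\eta$ in $T_\star$ and $T_h$. For sufficiently small $h$,*
$$\|T_a(\theta)\|_{\mathcal Y}\le M(\theta)N,\qquad \|T_\star(\theta)-T_h(\theta')\|_{\mathcal Y}\le M(\theta)M(\theta')N\big(\|\theta-\theta'\|_{\mathcal X}+\delta_h\big).$$
♦

*Proof.* Regard (6) as a function of the operator $G:\mathcal F\to\mathcal Y$, with $A=SG$. The Bochner integral
$$KA^\dagger y=\mathbb E\big[(f-\bar f)\,\big(y\cdot A(f-\bar f)\big)\big]$$
shows that $KA^\dagger$ is linear in $G$ and that $\|KA^\dagger\|_{\mathbb R^s\to\mathcal F}\le C\|G\|_{\mathcal F\to\mathcal Y}$. The matrix $B=\epsilon^2I+A(KA^\dagger)$ has an inverse of norm at most $\epsilon^{-2}$. Two such matrices satisfy $B^{-1}-\tilde B^{-1}=B^{-1}(\tilde B-B)\tilde B^{-1}$.

It follows that on the ball $\|G\|_{\mathcal F\to\mathcal Y}\le R$, both the norm of (6) and its Lipschitz constant in $G$ are bounded by $N$ times a polynomial in $R$. Proposition 1 gives the result. ∎

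*Proof of Theorem 2.* Let $(\theta,\theta')$ be a coupling of $\mu_\star$ and $\mu_h$, independent of $(f,\eta)$. Put $E=\|T_\star(\theta)-T_h(\theta')\|_{\mathcal Y}$. By Proposition 2,
$$W_p(\tilde\nu_\star,\tilde\nu_h)\le\|E\|_{L^p}.$$
Since $\rho_a\le C$, all moments of $M(\theta)$ and $M(\theta')$ are bounded uniformly in $h$. By Lemma 4, so are all moments of $E$.

(i) Choose $p<p_1<p_\star$ and $p_1-1<r<p_\star-1$. By Lemma 2, $\|\rho_\star-\rho_h\|_{L^q(\gamma)}\le C\delta_h$ for every finite $q$. Lemma 3, applied with $\rho_0=\rho_\star$, provides a coupling for which $\|\theta-\theta'\|_{\mathcal X}$ has $L^{p_1}$ norm at most $C\delta_h$. Lemma 4 and Hölder's inequality then give $\|E\|_{L^p}\le C\delta_h$.

(iii) Choose a coupling that places the measure $\min(\rho_\star,\rho_h)\gamma$ on the diagonal. This part contributes at most $C\delta_h^p$ to $\mathbb E[E^p]$. The remaining part has marginals $(\rho_\star-\rho_h)_\pm\gamma$. By the first bound of Lemma 4, it contributes at most
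$$C\int M(\theta)^p\,|\rho_\star-\rho_h|\,d\gamma\le C\delta_h .$$

(ii) If $p_\star=1$, this follows from (iii). Otherwise take $1\le p_0<p_\star$ and the coupling from (i) for the exponent $p_0$. For $q>p$, interpolation gives
$$\|E\|_{L^p}\le\|E\|_{L^{p_0}}^{\vartheta}\|E\|_{L^q}^{1-\vartheta}\le C\delta_h^{\vartheta},\qquad\vartheta=\frac{1/p-1/q}{1/p_0-1/q}.$$
For $p_0$ close to $p_\star$ and $q$ large, $\vartheta\ge p_\star/p-\omega$. ∎

### S2.3 The Lower Bounds

We now work with Models I and II, and write $u=G_\star(\theta)f$ and $u_h=G_h(\theta)f$. Let $m(\xi)$ and $\tau(\xi)$ be the prior mean and standard deviation of $Su=\widehat\Psi(\xi)$ at fixed $\xi$. Formula (5) becomes
$$g_\star(\xi)=(1+\tau^2)^{-1/2}\exp\Big(-\frac{m^2}{2(1+\tau^2)}\Big). \tag{S7}$$
The first step is to identify the leading FE error at the sensor.

**Lemma 5.** *For $h\le\frac14$ and all $\xi\in\mathbb R$,*
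$$\big|Su_h-\big(1+\tfrac16\xi h^2\big)Su\big|\le Ch^3e^{C|\xi|}\|\Psi\|_{C^3}.$$
♦

*Proof.* By symmetry we may discard the odd part of $f$. Let a bar denote the average over an element $T$. The function with slopes $-\overline\Psi_T/\overline\kappa_T$ and value zero at $-1$ belongs to $V_h$, because its derivative is odd. It satisfies the Galerkin equations, so it equals $u_h$. It is constant on $[-\frac14,\frac14]$, and hence
$$Su_h-Su=h\sum_{T\subset[0,1]}\Big(\frac{\overline\Psi_T}{\overline\kappa_T}-\overline{(\Psi/\kappa)}_T\Big).$$
At the midpoint of $T$, a smooth function $\phi$ satisfies $\overline\phi_T=\phi+h^2\phi''/24+\mathcal O(h^3\|\phi\|_{C^3})$. Apply this to the three averages, noting that $\kappa,\overline\kappa_T\ge e^{-|\xi|}$. Replacing the resulting Riemann sum by an integral gives
$$Su_h-Su=\frac{h^2}{24}\int_0^1\Big(\frac{\Psi''}\kappa-\frac{\Psi\kappa''}{\kappa^2}-\Big(\frac\Psi\kappa\Big)''\Big)dx+\mathcal O\big(h^3e^{C|\xi|}\|\Psi\|_{C^3}\big).$$
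Both $\Psi$ and $\Psi'$ vanish at $0$ and $1$. After integration by parts, the integral equals
$$\int_0^1\Psi\big((1/\kappa)''-\kappa''/\kappa^2\big)dx=-2\int_0^1\frac{\theta''\Psi}\kappa\,dx=4\xi\,Su,$$
as required. ∎

Define intervals $[b_n^-,b_n^+]$ to be $[b_n-2,b_n-1]$ in Model I and $[b_n-e^{-2b_n},b_n+e^{-2b_n}]$ in Model II. The next lemma compares their mass with the mass that discretisation moves across them.

**Lemma 6.** *For large $n$ and $h\le\exp(-b_n^{3/2})$, both models satisfy*
$$\Pi_\star(\xi>b_n^-)-\Pi_h(\xi>b_n^-)\ge h^2e^{-b_n^2/2-Cb_n}. \tag{S8}$$
*Moreover,*
$$\Pi_\star(b_n^-\le\xi\le b_n^+)\le\begin{cases}C\exp\big(-\tfrac12e^{b_n-2}\big)&\text{in Model I},\\[2pt] \exp\big(-\tfrac12(1+\lambda_0)b_n^2+Cb_n\big)&\text{in Model II}.\end{cases} \tag{S9}$$
♦

*Proof.* Let $\mathbb E_\star$ denote expectation under $\Pi_\star$, and put
$$H=\tfrac16\xi(Su)^2-\mathbb E_\star\big[\tfrac16\xi(Su)^2\big].$$
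The function $e^{-y^2/2}$ has bounded first and second derivatives. Lemma 5 and Taylor's theorem therefore give
$$L_h=L_\star\big(1-\tfrac16h^2\xi(Su)^2\big)+\mathcal O\big(h^3e^{C|\xi|}(1+\|\Psi\|_{C^3})^2\big).$$
After normalisation, $L_h/Z_h=(L_\star/Z_\star)(1-h^2H)$ up to a remainder of the same form. We integrate over $\{\xi>b_n^-\}$ and use the prior independence of $\xi$ and $\Psi$. This shows that the left side of (S8) is at least
$$h^2\,\mathbb E_\star\big[H\mathbf 1_{\xi>b_n^-}\big]-h^3e^{-b_n^2/2+Cb_n}.$$
Given the restriction on $h$, (S8) will follow from
$$\mathbb E_\star\big[H\mathbf 1_{\xi>b_n^-}\big]\ge e^{-b_n^2/2-Cb_n}. \tag{S10}$$

*Model I.* Here $Su=m=\widehat\psi_0$ and $\tau=0$. For large $\xi$, we have $H\ge0$ wherever $|m|\ge1$. By Lemma 1(d), this holds outside the intervals $|\xi-b_j|\le1$. On such an interval, with $j\ge n$, Lemma 1(b) and (c) give
$$c_1q_j|\xi-b_j|\le|m|\le C_1q_j|\xi-b_j|$$
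for fixed constants $c_1,C_1>0$.

Thus $H$ can be negative only where $|\xi-b_j|\le1/(c_1q_j)$, and there $H\ge-C$. Where $1\le c_1q_j|\xi-b_j|\le2$, we have $1\le|m|\le2C_1/c_1$, so that $He^{-m^2/2}\ge cb_j$. On both sets the normal density is comparable to $e^{-b_j^2/2}$, because $b_j/q_j\to0$. The $j$-th interval therefore contributes at least
$$(cb_j-C)\,q_j^{-1}e^{-b_j^2/2}>0.$$
Keeping only $j=n$ and using $q_n\le Ce^{b_n}$ proves (S10). The bound (S9) follows from (S7) and Lemma 1(d).

*Model II.* We have $\tau\ge|\widehat\psi_0|$ and $\tau\ge b_j|\widehat\psi_j|$ for every $j\ge1$. By Lemma 1(c) and (d), $\tau\ge1$ for all large $\xi$. The posterior variance of $Su$ given $\xi$ is $\tau^2/(1+\tau^2)$. Hence, for large $\xi$,
$$\mathbb E_\star[H\mid\xi]\ge\xi/12-C\ge1 .$$
The left side of (S10) is therefore at least $\Pi_\star(b_n+1\le\xi\le b_n+2)$. On this interval, (S3) gives
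$$|m|\le\sqrt{\lambda_0}\sum_{j\ge1}b_j^2|\widehat\psi_j|\le\sqrt{\lambda_0}\,|\widehat\psi_0|\sum_{j\ge1}\frac{b_j^2}{q_j}\le C\tau .$$
Also $\tau\le Ce^\xi$ by (10). Thus $g_\star\ge ce^{-\xi}$ there, which proves (S10).

Finally, Lemma 1(b) gives
$$m(b_n)=\sqrt{\lambda_0}\,b_n^2,\qquad\tau(b_n)=b_n. \tag{S11}$$
For $\xi\ge0$ we have $|\widehat\Psi'(\xi)|\le e^\xi\|\Psi\|_\infty$. So $m$ and $\tau$ vary by at most $Ce^{-b_n}$ on $[b_n^-,b_n^+]$. On this interval $m^2/(1+\tau^2)\ge\lambda_0b_n^2-Cb_n$, and (S7) gives (S9). ∎

*Proof of Theorem 3.* It suffices to prove the lower bounds on $W_p$ in $L^2(D)$, since they then hold in $C(\overline D)$ up to a constant.

*Step 1: the value of $\lambda$ in Model II.* Fix $\omega\in(0,1)$. For large $t$, choose $n$ with $(1-\omega)b_n\le t<(1-\omega)b_{n+1}$. Apply (S2) with coefficients $\sqrt{\lambda_0}\,b_j$ on the modes $b_j\psi_j'$, $1\le j\le n$, and zero on all other modes. Lemma 1(a) gives
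$$\Lambda(t)\le\lambda_0\sum_{j\le n}b_j^2+e^{2t-2(1-o(1))b_{n+1}}\le\frac{\lambda_0+o(1)}{(1-\omega)^2}\,t^2 .$$
Hence $\lambda\le\lambda_0$. At $\xi=b_n$ we have $t(\theta)=(1+o(1))b_n$, and (S6) and (S11) give $\Lambda(t(\theta))\ge\lambda_0b_n^4/(1+b_n^2)$. Therefore $\lambda=\lambda_0$.

The two models thus realise every $p_\star\in[1,\infty]$. Theorem 2 shows that the left side of (8) is at least the right side. We now prove the reverse inequality.

*Step 2: the case $p\le p_\star$.* Almost surely $u$ is smooth and $u''\not\equiv0$, because $f\not\equiv0$ and $u(\pm1)=0$. Taylor expansion on each element gives
$$\liminf_{h\to0}h^{-2}\operatorname{dist}_{L^2}(u,V_h)\ge\|u''\|/\sqrt{720}>0.$$
Since $\tilde\nu_h$ is supported on $V_h$, Fatou's lemma yields, for small $h$,
$$W_p(\tilde\nu_\star,\tilde\nu_h)\ge\mathbb E_\star\operatorname{dist}_{L^2}(u,V_h)\ge ch^2.$$

From now on let $p>p_\star$. Let $\hat\nu_h$ be the law of the exact solution $u$ under $\Pi_h$. The density of $\Pi_h$ is bounded uniformly in $h$, so (4) gives $W_p(\hat\nu_h,\tilde\nu_h)\le Ch^2$. This is negligible compared with $h^{2p_\star/p+o(1)}$. We may therefore replace $\tilde\nu_h$ by $\hat\nu_h$ in the remaining lower bounds.

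*Step 3: Model I.* Choose an interval $J\subset(0,1)$ on which $\psi_0$ does not vanish, and put $\ell(u)=\langle\zeta_J',u\rangle$. By (10),
$$\ell(u)=\int\zeta_J\,\psi_0\,e^{\xi x^2}dx .$$
This is a strictly monotone function of $\xi$, and its derivative has modulus at least $c$ for $\xi\ge0$. Its values on $\{\xi>b_n^+\}$ and on $\{\xi\le b_n^-\}$ are therefore at least $c$ apart. Any coupling of $\ell_\#\tilde\nu_\star$ and $\ell_\#\hat\nu_h$ gives the product of these two sets of values a mass of at least $\Pi_\star(\xi>b_n^+)-\Pi_h(\xi>b_n^-)$.

Let $n$ be the least integer with $b_n\ge|\log h|^{1/4}$. Since $b_n=o(b_{n-1}^2)$, we have $b_n^2=o(|\log h|)$. Also $e^{b_n}/|\log h|\to\infty$. Lemma 6 applies and gives
$$W_p^p(\ell_\#\tilde\nu_\star,\ell_\#\hat\nu_h)\ge c\Big(h^2e^{-b_n^2/2-Cb_n}-C\exp\big(-\tfrac12e^{b_n-2}\big)\Big)=h^{2+o(1)} .$$
Together with Theorem 2(iii), this proves (9), and also (8) for $p_\star=1$.

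*Step 4: separation of solutions in Model II.* Since $p>p_\star$, we have $\lambda_0>0$. Write $b=b_n$ and $k=\lceil b^{3/2}\rceil$, and consider the events
$$E_+=\Big\{\xi>b_n^+,\ \max_{j\le k}|z_j'|>e^{-b}\Big\},\qquad E_-=\{\xi\le b_n^-\}.$$
We claim that any exact solutions $u$ and $\tilde u$ arising on $E_+$ and $E_-$, with parameters $\xi$ and $\tilde\xi$, satisfy
$$\|u-\tilde u\|\ge\Delta_n:=\frac{c\,16^{-k}e^{-4b}}{k!}=e^{-o(b^2)}. \tag{S12}$$

The forcing vanishes on each $J_j$, so $u'=\beta_je^{\xi x^2}$ there for some constant $\beta_j$. Integrating (1) over $I_j$ gives $\beta_{j+1}-\beta_j=z_j'/j!$. On $E_+$ we can therefore fix $j\le k+1$ with $|\beta_j|\ge e^{-b}/(2\,k!)$. For this $j$, define
$$\ell_i(u)=-\big\langle(x^{2i}\zeta_{J_j})',u\big\rangle\quad(i=0,1),\qquad \varphi(\xi)=\frac{\int x^2\zeta_{J_j}e^{\xi x^2}dx}{\int\zeta_{J_j}e^{\xi x^2}dx}\in[0,1].$$
Both functionals have norm at most $C4^j$ on $L^2(D)$. Integration by parts gives $\ell_1(u)=\varphi(\xi)\ell_0(u)$ and $\ell_1(\tilde u)=\varphi(\tilde\xi)\ell_0(\tilde u)$. Therefore
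$$\big(\ell_1-\varphi(\tilde\xi)\ell_0\big)(u-\tilde u)=\big(\varphi(\xi)-\varphi(\tilde\xi)\big)\,\ell_0(u). \tag{S13}$$

Since $\xi>0$, we have $|\ell_0(u)|\ge|\beta_j|$. The derivative $\varphi'(\xi)$ is the variance of $x^2$ under the probability density proportional to $\zeta_{J_j}e^{\xi x^2}$, so $\varphi$ is increasing. For $\xi\ge0$ this density is at least $e^{-\xi}\zeta_{J_j}$, which gives $\varphi'(\xi)\ge c4^{-j}e^{-\xi}$. Hence
$$\varphi(\xi)-\varphi(\tilde\xi)\ge\varphi(b_n^+)-\varphi(b_n^-)\ge c4^{-j}e^{-3b}.$$
Substituting these bounds in (S13) proves (S12).

*Step 5: the mass that must be moved.* Choose $h=h_n$ with
$$1/h_n=\big\lfloor\exp\big(\lambda_0b^2/4-b^{3/2}\big)\big\rfloor .$$
Lemma 6 applies for large $n$. Let $\mathcal U_\pm$ be the closures in $L^2(D)$ of the sets of solutions arising on $E_\pm$. By (S12), they are at least $\Delta_n$ apart.

The event $\{\max_{j\le k}|z_j'|\le e^{-b}\}$ has prior probability at most $e^{-bk}$, and hence $\Pi_\star$-probability at most $Ce^{-b^{5/2}}$. By (S8) and (S9), every coupling of $\tilde\nu_\star$ and $\hat\nu_h$ gives $\mathcal U_+\times\mathcal U_-$ a mass of at least
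$$\Pi_\star(E_+)+\Pi_h(E_-)-1\ \ge\ e^{-(1+\lambda_0)b^2/2}\big(e^{2b^{3/2}-Cb}-e^{Cb}\big)-Ce^{-b^{5/2}}\ \ge\ e^{-(1+\lambda_0)b^2/2}$$
for large $n$. Since $p_\star=(1+\lambda_0)/\lambda_0$, we conclude that
$$W_p^p(\tilde\nu_\star,\hat\nu_{h_n})\ge\Delta_n^p\,e^{-(1+\lambda_0)b^2/2}=h_n^{\,2p_\star+o(1)} .$$
This proves (8) in the remaining case. ∎
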